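# A Sharp Bound on the Number of Zero Loadings in Regularized Factor-augmented Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized factor-augmented vector autoregressive (FAVAR) model labels its $r$ latent factors by the zeros that an $L_1$ penalty creates in the loadings. The rank condition used to validate these zeros requires at least $r(r-1)/2$ of them. We show that the penalty guarantees exactly $2r-3$. At a strict local minimizer of the $L_1$ norm over orthogonal rotations, any $d$ columns contain at least $2d-3$ zeros. Conversely, every vector of column counts that obeys these inequalities occurs at a global minimizer that is unique up to order and signs. The required number of zeros is therefore automatic for $r\le3$ and for no larger $r$. The penalized quasi-maximum likelihood estimator attains the bound with probability tending to one in a model with strong factors, when the number of series is large but fixed and a common penalty parameter vanishes with the sample size. Its zeros then leave a manifold of rotations of dimension $(r-2)(r-3)/2$. As rotation criteria, penalties with a finite positive slope at zero give no better guarantee at global minimizers, and bridge penalties give none at local minimizers.

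## 1 Introduction

This paper determines how many zero loadings an $L_1$ penalty is certain to produce in a factor model with orthogonal factors. Since Bernanke, Boivin and Eliasz (2005), FAVAR models have been used to trace structural shocks through large panels of time series. The latent factors have an economic meaning only after their rotation has been fixed. This is usually done by restrictions chosen in advance, as in Bai, Li and Lu (2016).

Daniele and Schnaitmann (2019) let the data choose the restrictions. Following Daniele, Pohlmeier and Zagidullina (2019), they add an $L_1$ penalty on the loadings to the quasi-likelihood. Their model is identified up to the order and signs of the factors provided that the penalty creates enough zeros. They check this with the rank condition of Bekker (1986), and they switch to a conventional normalization if the check fails. The natural improvement would be a theorem that the check always succeeds once the penalty is positive.

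There is reason to expect such a theorem. The likelihood is invariant to rotations, so the estimate minimizes the $L_1$ norm among its own rotations. This resembles a least absolute deviations problem with $r(r-1)/2$ parameters, and in a linear problem of that kind a unique solution has at least as many zero residuals as parameters. For two factors the analogy is correct. Dallakyan and Pourahmadi (2026, Lemma 2.1) show that the best planar rotation can be found among those that set a loading to zero. Applied to every pair of columns, this argument yields $r-1$ zeros, which is the best general guarantee known to us.

We show that the exact guarantee is $2r-3$. More precisely, we characterize all vectors of column-wise zero counts that can occur at a strict local minimizer. The numbers $2r-3$ and $r(r-1)/2$ agree for $r=2$ and $r=3$. From four factors on, the curvature of the orthogonal group can hold the minimizer in place where the zeros do not.

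The bound is attained by the estimator itself. For a small common penalty parameter, this happens on an open set of sample covariance matrices around a model with strong factors. We also show that the bound limits what other penalties can guarantee as rotation criteria, at global minimizers for penalties such as SCAD and MCP and at local minimizers for bridge penalties.

Earlier work addresses different questions. Jennrich (2004), Liu, Wallin, Chen and Moustaki (2023) and Freyaldenhoven (2025) study when rotation criteria recover a sparse structure that is assumed to exist. Hirose and Yamamoto (2015) relate penalized likelihood to such criteria. Poignard and Terada (2025) build triangular zeros into the parameter space, and Sturma, Kranzlmüller, Portakal and Drton (2025) decide identification for given zero patterns. Geometrically, our question is akin to that of O'Rourke (1985), who shows that a box of minimal volume around a polytope in three dimensions has two faces flush with edges.

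Two of our tools are borrowed. Sums of two eigenvalues appear in the second-order analysis of the $L_1$ norm on the orthogonal group by Banica, Collins and Schlenker (2010). Second-order conditions obtained by perturbation, which bound the index of a quadratic form, are standard in optimization (Arutyunov, 2000).

Section 2 introduces the estimator and the rank condition. Section 3 states the results, Section 4 gives a small integer example, and Section 5 concludes. All proofs are in the Appendix.

Throughout, $\|A\|$, $\|A\|_F$ and $\|A\|_1=\sum_{i,k}|A_{ik}|$ are the spectral, Frobenius and entrywise $L_1$ norms, and $\pi_{\min}(A)$ is the smallest eigenvalue. The sign function acts entrywise, with $\operatorname{sgn}0=0$. We write $A\preceq B$ if $B-A$ is positive semidefinite, $\epsilon_k$ for the $k$-th unit vector and $\iota$ for a vector of ones.

## 2 Econometric modeling framework

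### 2.1 Model and estimator

The $N$ observed series satisfy

$$x_t=\Lambda^f f_t+\Lambda^g g_t+e_t,\qquad t=1,\dots,T,\tag{2.1}$$

with $r\ge2$ latent factors $f_t$ and $r_g\ge0$ observed factors $g_t$. The factors follow a joint VAR with unrestricted coefficients, and their covariance matrix is normalized to the identity. Let $\Lambda=[\Lambda^f\ \Lambda^g]$ and let $S_x$ be the sample covariance matrix. The estimator $(\tilde\Lambda,\tilde\Phi)$, as implemented by Daniele and Schnaitmann (2019), minimizes

$$\log|\Lambda\Lambda'+\Phi|+\operatorname{tr}\big[S_x(\Lambda\Lambda'+\Phi)^{-1}\big]+\mu_1\|\Lambda^f\|_1+\mu_2\|\Lambda^g\|_1\tag{2.2}$$

over $\Lambda$ and nonnegative diagonal $\Phi$ such that $\Lambda\Lambda'+\Phi$ is positive definite. Their subsequent identification of the structural shocks leaves $\tilde\Lambda^f$ unchanged.

### 2.2 Identification restrictions

Replacing $(\Lambda^f,f_t)$ by $(\Lambda^fQ,Q'f_t)$ with $Q$ orthogonal changes neither the distribution of the observables nor the first two terms of (2.2). Only the penalty distinguishes between rotations.

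From here on, a matrix $\Lambda$ without further qualification is any $N\times r$ matrix. We call it *locally $L_1$-minimal* if

$$\|\Lambda Q\|_1>\|\Lambda\|_1\tag{2.3}$$

for all orthogonal $Q\ne I$ in a neighborhood of $I$. We call it *globally $L_1$-minimal* if (2.3) holds for every orthogonal $Q$ that is not a signed permutation matrix. Both notions include uniqueness, which is what identification by the penalty asserts.

Let $Z=\{(i,k):\lambda_{ik}=0\}$, and let $z_k$ be the number of zeros in column $k$. The infinitesimal rotations that keep the zeros form the space

$$\mathcal V(\Lambda)=\{A\in\mathbb R^{r\times r}:\ A'=-A,\ (\Lambda A)_{ik}=0\text{ for all }(i,k)\in Z\}.$$

The *rank condition* for local identification is $\mathcal V(\Lambda)=\{0\}$. It implies the *order condition* $|Z|\ge r(r-1)/2$.

## 3 Zeros generated by the penalty

The first theorem describes exactly which zero counts the penalty can produce.

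**Theorem 3.1 (Zero counts of $L_1$-minimal loadings).** *Let $r\ge2$.*

*(a) If $\Lambda$ is locally $L_1$-minimal, then*

$$\sum_{k\in K}z_k\ \ge\ 2|K|-3\qquad\text{for every }K\subseteq\{1,\dots,r\}.\tag{3.1}$$

*In particular, $\Lambda$ has at least $2r-3$ zeros.*

*(b) Let $z_1,\dots,z_r$ be nonnegative integers that satisfy (3.1). Then, for some $N$, there is a globally $L_1$-minimal $\Lambda$ of full column rank with exactly $z_k$ zeros in column $k$ and with $\dim\mathcal V(\Lambda)=(r-2)(r-3)/2$.*

The proof is in Sections A.1 and A.2. Up to order, the smallest count vectors are $(0,1,2,\dots,2)$ and, for $r\ge3$, $(1,1,1,2,\dots,2)$. The penalty thus guarantees about two zeros per factor, whereas the order condition asks for $(r-1)/2$ on average.

| Number of latent factors $r$ | 2 | 3 | 4 | 5 | 8 | 16 |
|---|---|---|---|---|---|---|
| Zeros guaranteed | 1 | 3 | 5 | 7 | 13 | 29 |
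| Zeros required | 1 | 3 | 6 | 10 | 28 | 120 |

Part (a) applies directly to the estimator. Suppose that $\mu_1>0$ and that a strict local minimizer of (2.2) has $\tilde\Lambda^f$ of full column rank. Then $\tilde\Lambda^f$ is locally $L_1$-minimal and satisfies (3.1), whatever the data and the value of $\mu_2$. For $r\le3$ the order condition therefore holds even if no population loading is zero.

The next theorem shows that the estimator need not do better than (3.1).

**Theorem 3.2 (The estimator attains the bound).** *Let $r\ge2$ and $r_g\ge0$. There is a constant $c>0$ such that, for arbitrarily large $N$, one can find*

- *loadings $\Lambda_0=[\Lambda_0^f\ \Lambda_0^g]$ with $\pi_{\min}(\Lambda_0'\Lambda_0/N)\ge c$,*
- *a diagonal $\Phi_0\succeq\frac34I$ such that $\Sigma_0=\Lambda_0\Lambda_0'+\Phi_0$ is a correlation matrix,*
- *a neighborhood $\mathcal U$ of $\Sigma_0$ and a number $\bar\mu>0$*

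*with the following property. If $S_x\in\mathcal U$ and $0<\mu_1=\mu_2<\bar\mu$, then every global minimizer $\tilde\Lambda$ of (2.2), after its columns are matched with those of $\Lambda_0$, satisfies:*

*(i) $\tilde\Lambda$ has the same zeros as $\Lambda_0$, and $\tilde\Lambda^f$ has exactly $2r-3$ zeros.*

*(ii) The orthogonal $Q$ for which $\tilde\Lambda^fQ$ retains these zeros form, near $I$, a manifold of dimension $(r-2)(r-3)/2$.*

The proof is in Section A.3. Consider any stationary ergodic model (2.1) with covariance matrix $\Sigma_0$, and let the common penalty parameter be positive and tend to zero at any rate. Since $S_x\to\Sigma_0$ almost surely, (i) and (ii) hold with probability tending to one as $T\to\infty$.

For $r\ge4$ the rank check then fails, although the estimator is consistent and selects exactly the right zeros. An unpenalized re-estimation on the selected pattern is not identified. The rotations in (ii) alter the meaning of the individual latent factors and, in general, their responses to a policy shock. They do not alter the responses of the observed series to that shock.

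Both $\mathcal U$ and $\bar\mu$ depend on $N$, and the construction contains many small nonzero loadings. The theorem makes no claim for large penalties, for $\mu_1\neq\mu_2$, or for $N$ growing at a prescribed rate relative to $T$. If the observed factors are projected out before estimation, the case $r_g=0$ applies to the residuals.

Finally, we ask whether another penalty could guarantee more. For an even continuous function $\rho$, let $\mathcal P_\rho(\Lambda)=\sum_{i,k}\rho(\lambda_{ik})$.

**Theorem 3.3 (Other penalties).** *Let $r\ge2$.*

*(a) Suppose that $\rho(t)/|t|$ has a finite positive limit as $t\to0$. Then there is a $\Lambda$ of full column rank such that every global minimizer of $\mathcal P_\rho$ among the rotations of $\Lambda$ has at most $2r-3$ zeros.*

*(b) Suppose that $\rho(t)=|t|^p$ with $0<p<1$. Then there is a $\Lambda$ of full column rank with exactly $2r-3$ zeros that is a strict local minimizer of $\mathcal P_\rho$ among its rotations.*

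The proof is in Section A.4. Part (a) covers SCAD, MCP and the elastic net with fixed shape parameters, and it uses loadings that are small relative to those parameters. Part (b) is a local statement. We leave open whether it also holds for global minimizers.

## 4 Numerical illustration

For local minimizers the phenomenon already occurs with nine series, four factors and no tiny loadings. Let

$$\Lambda'=\begin{pmatrix}0&0&-3&6&-3&1&1&-4&4\\ 1&2&0&-3&6&-4&1&1&-4\\ -3&-3&3&0&-3&4&-4&1&1\\ 2&1&-6&3&0&-1&4&-4&1\end{pmatrix},\qquad B=\begin{pmatrix}0&1&0&-1\\1&0&1&0\\0&1&0&1\\-1&0&1&0\end{pmatrix}.$$

There are five zeros, one fewer than the order condition requires. The equations that define $\mathcal V(\Lambda)$ are

$$A_{12}+2A_{14}=3A_{13},\qquad 2A_{12}+A_{14}=3A_{13},$$

$$A_{12}+A_{23}=2A_{24},\qquad A_{23}+A_{34}=2A_{13},\qquad A_{14}+A_{34}=2A_{24}.$$

Their solutions are the multiples of the skew-symmetric matrix $A_0$ with all entries above the diagonal equal to one.

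Direct multiplication gives $M=\Lambda'\operatorname{sgn}(\Lambda)=22I-17B$ and $A_0A_0'=3I+2B$. Since $\operatorname{tr}B=0$ and $\operatorname{tr}B^2=8$,

$$\operatorname{tr}(A_0'MA_0)=264-272=-8<0.$$

By Lemma A.3, $\Lambda$ is locally $L_1$-minimal. A curve of rotations preserves all five zeros, and along it the $L_1$ norm increases in both directions.

## 5 Conclusions

When an $L_1$ penalty selects a locally unique rotation of $r$ factors, it creates at least $2r-3$ zero loadings, and no larger number can be guaranteed. The rank check of Daniele and Schnaitmann (2019) therefore cannot be dropped for four or more latent factors. With five, as in their application, the penalty guarantees seven of the ten zeros required. Their reported pattern has far more zeros than this, and our results do not call it into question.

The results also separate two kinds of identification. The penalty can single out one rotation even when the zeros it creates leave a continuum. In that case the labels of the factors rest partly on the choice of penalty and are not implied by the exclusion restrictions.

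# Appendix

## A Proofs

For a symmetric matrix $M$ with eigenvalues $m_1\ge m_2\ge\dots$, define the quadratic form $q_M(A)=\operatorname{tr}(A'MA)$ on skew-symmetric matrices. In an orthonormal eigenbasis of $M$,

$$q_M(A)=\sum_{a<b}(m_a+m_b)A_{ab}^2.\tag{A.1}$$

### A.1 The lower bound

Call a symmetric $M$ *dominated* if $|M_{jk}|\le\min(M_{jj},M_{kk})$ for all $j\ne k$. Call it *strictly dominated* if all these inequalities are strict.

**Lemma A.1.** *Let $M$ be a strictly dominated $d\times d$ matrix with $d\in\{2,3,4\}$. Then $q_M$ is positive definite on a subspace of dimension $2d-3$.*

**Proof.** For small $\varepsilon>0$, the matrix $M-\varepsilon I$ is dominated and $q_M(A)=q_{M-\varepsilon I}(A)+\varepsilon\|A\|_F^2$. So it suffices to show that $q_M\ge0$ on a subspace of dimension $2d-3$ for every dominated $M$.

For $d=2$ we have $m_1+m_2=\operatorname{tr}M\ge0$. For $d=3$, the inequalities $M_{jk}^2\le M_{jj}M_{kk}$ give $m_1\le\|M\|_F\le\operatorname{tr}M$. Hence $m_2+m_3\ge0$, and all three coefficients in (A.1) are nonnegative.

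Now let $d=4$. The dominated matrices $M^*\preceq M$ form a compact set, and each satisfies $q_{M^*}\le q_M$. We may therefore replace $M$ by an element of this set with minimal trace. Let $K$ be the set of indices at which the diagonal of $M$ is largest. Unless $M=0$, we scale $M$ so that this largest value is one.

*Case 1: $|K|\le3$.* Call a pair $j,k\in K$ tight if $|M_{jk}|=1$. Suppose there is a vector $s$, equal to $\pm1$ on $K$ and zero elsewhere, with $s_js_k=M_{jk}$ for every tight pair. Then $M-\varepsilon ss'$ is dominated for small $\varepsilon>0$. Indeed, tight entries shrink at the same rate as the diagonal, other entries within $K$ have slack, and entries with an index outside $K$ are bounded by an unchanged diagonal element. This contradicts the minimality of the trace.

Such an $s$ exists unless $|K|=3$, all three pairs are tight, and the product of the three entries is $-1$. After conjugation by a signed permutation we thus have

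$$M=\begin{pmatrix}2I_3-\iota\iota'&b\\ b'&\delta\end{pmatrix},\qquad |b_j|\le\delta<1.$$

The upper block has eigenvalues $2,2,-1$, so $m_2\ge2$ by interlacing. Gershgorin's theorem gives $m_4\ge\min(-1-\delta,-2\delta)\ge-2$. Hence $m_2+m_4\ge0$, and five of the six coefficients in (A.1) are nonnegative.

*Case 2: $|K|=4$.* Introduce coordinates by

$$A_{12},A_{34}=x_1\pm y_1,\qquad A_{13},A_{24}=y_2\pm x_2,\qquad A_{14},A_{23}=x_3\pm y_3.$$

Expanding $q_M(A)=\operatorname{tr}(MAA')$ with unit diagonal gives

$$\begin{aligned}\tfrac14q_M(A)=\sum_{a=1}^3(x_a^2+y_a^2)&+(M_{23}-M_{14})\,x_1y_2+(M_{34}+M_{12})\,y_2x_3+(M_{24}-M_{13})\,x_3y_1\\&+(M_{23}+M_{14})\,y_1x_2+(M_{34}-M_{12})\,x_2y_3+(M_{24}+M_{13})\,y_3x_1.\end{aligned}$$

Write $(\zeta_1,\dots,\zeta_6)=(x_1,y_2,x_3,y_1,x_2,y_3)$, with indices modulo six. The right-hand side is then at least

$$\sum_i\zeta_i^2-2\sum_ia_i|\zeta_i\zeta_{i+1}|,$$

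where $a_i$ is half the absolute value of the $i$-th mixed coefficient. Because $|\alpha+\beta|+|\alpha-\beta|=2\max(|\alpha|,|\beta|)$, we have $a_i+a_{i+3}\le1$.

Relabel cyclically so that $a_2+a_3$ is the smallest sum of two consecutive $a_i$. Then $a_3\le a_1$ and $a_2\le a_4$. Consequently each of

$$a_1,\qquad a_1+a_2,\qquad a_2+a_3,\qquad a_3+a_4,\qquad a_4$$

is at most $a_1+a_4\le1$. The inequality $2|\zeta_i\zeta_{i+1}|\le\zeta_i^2+\zeta_{i+1}^2$ now gives $q_M\ge0$ on the five-dimensional subspace $\zeta_6=0$. ∎

**Lemma A.2.** *Suppose that nonnegative integers $z_1\le\dots\le z_r$ satisfy (3.1) for $2\le|K|\le4$. Then $z$ is entrywise at least $(0,1,2,\dots,2)$, or $r\ge3$ and $z$ is entrywise at least $(1,1,1,2,\dots,2)$. In both cases (3.1) holds for all $K$.*

**Proof.** The case $r=2$ is immediate, so let $r\ge3$. If $z_1=0$, then $z_2\ge1$, and $z_2+z_3\ge3$ gives $z_3\ge2$. If $z_1\ge1$ and $r\ge4$, the inequality for the first four columns gives $z_4\ge2$. Both vectors fall short of $(2,\dots,2)$ by three in total, which proves the last claim. ∎

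**Proof of Theorem 3.1(a).** Every column submatrix of a locally $L_1$-minimal matrix is locally $L_1$-minimal. By Lemma A.2, it suffices to prove $|Z|\ge2r-3$ for $r\in\{2,3,4\}$.

Choose a radius $\delta_0\le1/3$ such that, on the compact set $\mathcal B=\{Q\text{ orthogonal}:\|Q-I\|\le\delta_0\}$, inequality (2.3) holds for $Q\ne I$ and no entry of $\Lambda Q$ outside $Z$ vanishes. For $\delta>0$ and $0<\varepsilon<\delta/(3N)$, the function

$$F(Q)=\sum_{(i,k)\notin Z}|(\Lambda Q)_{ik}|+\sum_{(i,k)\in Z}\sqrt{(\Lambda Q)_{ik}^2+\varepsilon^2}+\delta\operatorname{tr}Q$$

is smooth on $\mathcal B$. It converges uniformly to $\|\Lambda Q\|_1$ as $\delta\to0$. For small $\delta$, its minimum over $\mathcal B$ is therefore attained at some $Q$ with $\|Q-I\|<\delta_0$.

Put $L=\Lambda Q$. Let $\Xi_{ik}=\operatorname{sgn}L_{ik}$ outside $Z$ and $\Xi_{ik}=L_{ik}/\sqrt{L_{ik}^2+\varepsilon^2}$ on $Z$, and set

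$$M=\Xi'L+\delta Q.$$

For skew-symmetric $A$, the first derivative of $t\mapsto F(Q\exp(tA))$ at zero is $\operatorname{tr}(MA)$. It vanishes for all $A$, so $M$ is symmetric. The second derivative is nonnegative and equals

$$-q_M(A)+\sum_{(i,k)\in Z}h_{ik}(LA)_{ik}^2$$

for certain $h_{ik}>0$. Hence $q_M\le0$ on a subspace of codimension at most $|Z|$.

Let $n_k=\sum_i|L_{ik}|$. We have $|\Xi_{ij}|\le1$ and $\Xi_{ik}L_{ik}\ge|L_{ik}|-\varepsilon$. Thus, for $j\ne k$,

$$|M_{jk}|\le n_k+\tfrac13\delta<n_k-N\varepsilon+\tfrac23\delta\le M_{kk}.$$

By symmetry, $M$ is strictly dominated. Lemma A.1 supplies a subspace of dimension $2r-3$ on which $q_M$ is positive definite. It meets the previous subspace only in zero, so $|Z|\ge2r-3$. ∎

### A.2 The construction

**Lemma A.3.** *Let $\Lambda_1,\Lambda_2,\dots$ have the same zero set $Z$, and let the rows that contain a zero be the same for all $\ell$. Write $\mathcal V$ for the common space $\mathcal V(\Lambda_\ell)$. Suppose that the matrices $M_\ell=\Lambda_\ell'\operatorname{sgn}(\Lambda_\ell)$ are symmetric and converge to $M$, and that $q_M<0$ on $\mathcal V\setminus\{0\}$. Then there are no orthogonal $Q_\ell\ne I$ with $Q_\ell\to I$ and $\|\Lambda_\ell Q_\ell\|_1\le\|\Lambda_\ell\|_1$ for all $\ell$.*

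*In particular, a single matrix that satisfies these conditions is locally $L_1$-minimal.*

**Proof.** Suppose such $Q_\ell$ exist, and put $\Delta_\ell=Q_\ell-I$. Orthogonality gives $\Delta_\ell+\Delta_\ell'=-\Delta_\ell\Delta_\ell'$. Outside $Z$, bound each absolute value from below by the entry times its original sign. This yields

$$\begin{aligned}0\ \ge\ \|\Lambda_\ell Q_\ell\|_1-\|\Lambda_\ell\|_1&\ge\sum_{(i,k)\in Z}|(\Lambda_\ell\Delta_\ell)_{ik}|+\operatorname{tr}(M_\ell\Delta_\ell)\\&=\sum_{(i,k)\in Z}|(\Lambda_\ell\Delta_\ell)_{ik}|-\tfrac12\operatorname{tr}(\Delta_\ell'M_\ell\Delta_\ell).\end{aligned}$$

Along a subsequence, $\Delta_\ell/\|\Delta_\ell\|_F$ converges to a nonzero skew-symmetric $A$. Dividing the display by $\|\Delta_\ell\|_F$ gives $A\in\mathcal V$. Dropping the sum and dividing by $\|\Delta_\ell\|_F^2$ gives $q_M(A)\ge0$, a contradiction. ∎

**Lemma A.4.** *Let $u,v\in\mathbb R^r$ have no zero entries, and let all $2\times2$ minors of $[u\ v]$ be nonzero. Fix two distinct indices $j,l$. Consider the $2r-3$ rows*

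$$(u-u_k\epsilon_k)'\quad(k\ne1),\qquad\qquad(v-v_k\epsilon_k)'\quad(k\notin\{j,l\}),\tag{A.2}$$

*each of which has exactly one zero. The equations that these zeros impose on a skew-symmetric $A$ are linearly independent, and they are equivalent to $Au=Av=0$.*

**Proof.** Since $A_{kk}=0$, the equations read $(Au)_k=0$ for $k\ne1$ and $(Av)_k=0$ for $k\notin\{j,l\}$. From $u'Au=0$ and $u_1\ne0$ we obtain $Au=0$. Then $Av$ is supported on $\{j,l\}$ and orthogonal to both $u$ and $v$, so $Av=0$. The solution space has dimension $\binom{r-2}{2}=\binom r2-(2r-3)$, which proves independence. ∎

The choice $\{j,l\}=\{1,2\}$ gives the counts $(0,1,2,\dots,2)$. The choice $\{j,l\}=\{2,3\}$ gives $(1,1,1,2,\dots,2)$.

**Proof of Theorem 3.1(b).**

*Step 1: A target matrix.* Let $\theta_k=k\pi/r$, and let $U$ be the plane spanned by the vectors $(\cos\theta_k)_k$ and $(\sin\theta_k)_k$. The matrix $C=(\cos(\theta_j-\theta_k))_{j,k}$ has range $U$ and unit diagonal. Its off-diagonal entries are at most $\cos(\pi/r)$ in absolute value. Choose $\gamma>0$ with $(1+\gamma)\cos(\pi/r)<1$, and put

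$$M^0=(1+\gamma)C-\gamma I.$$

Then $M^0$ has unit diagonal and $|M^0_{jk}|<1$ for $j\neq k$. Moreover,

$$q_{M^0}(A)=-\gamma\|A\|_F^2\qquad\text{whenever }A\text{ vanishes on }U.\tag{A.3}$$

*Step 2: The rows with zeros.* Choose a basis $u,v$ of $U$ without zero entries. Its $2\times2$ minors are nonzero, because the $\theta_k$ are distinct modulo $\pi$. By Lemma A.2, after reordering the columns we obtain the prescribed counts from the rows (A.2) and further copies of the rows $(u-u_k\epsilon_k)'$, $1\le k\le r$.

Collect these rows in a matrix $X$, and put $H=X'\operatorname{sgn}(X)$. By Lemma A.4, $\mathcal V(X)$ consists of the skew-symmetric matrices that vanish on $U$. Its dimension is $(r-2)(r-3)/2$.

*Step 3: The rows without zeros.* Let $n$ be a large integer, so that the numbers $b_{jk}=M^0_{jk}-H_{jk}/n$, $j\ne k$, lie in $(-1,1)$. For each $j$ and each $s\in\{\pm1\}^r$ with $s_j=1$, put

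$$\omega_j(s)=\prod_{k\ne j}\frac{1+s_kb_{jk}}2.$$

For fixed $j$, these weights form a probability distribution under which $s_k$ has mean $b_{jk}$.

Let $\Lambda_\eta$ consist of $X$ and of $n$ copies of every row

$$\omega_j(s)\,(\epsilon_j+\eta s)'.\tag{A.4}$$

For $\eta>0$, the row (A.4) has sign vector $s'$. So $\Lambda_\eta$ has exactly the prescribed zeros, and

$$\Lambda_\eta'\operatorname{sgn}(\Lambda_\eta)=nM^0+\operatorname{diag}(H)+n\eta\sum_{j,s}\omega_j(s)\,ss'.\tag{A.5}$$

This matrix is symmetric. As $\eta\to0$, it tends to $M=nM^0+\operatorname{diag}(H)$. For large $n$, (A.3) shows that $q_M<0$ on $\mathcal V(X)\setminus\{0\}$.

*Step 4: Global minimality.* As $\eta\to0$, the function $\|\Lambda_\eta Q\|_1$ converges uniformly to

$$F_0(Q)=n\|Q\|_1+\|XQ\|_1.$$

Let $d(Q)$ be the distance from $Q$ to the set of signed permutation matrices. We have $\|Q\|_1>r$ when $d(Q)>0$, and $\|\exp A\|_1=r+\|A\|_1+O(\|A\|^2)$ for small skew-symmetric $A$. By compactness, $\|Q\|_1-r\ge c_0\,d(Q)$ for some $c_0>0$. The function $\|XQ\|_1$ is Lipschitz and is constant on the signed permutations. Hence, for large $n$, these are the only minimizers of $F_0$.

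Fix an $n$ that is large enough for Steps 3 and 4. Suppose that, along a sequence $\eta_\ell\downarrow0$, the function $\|\Lambda_{\eta_\ell}Q\|_1$ has a minimizer $Q_\ell$ that is not a signed permutation. Then $d(Q_\ell)\to0$. After multiplying on the right by signed permutations, we have $Q_\ell\to I$ and $Q_\ell\neq I$. This contradicts Lemma A.3. So $\Lambda_\eta$ is globally $L_1$-minimal for all small $\eta>0$.

Finally, $\sum_s\omega_j(s)^2\ge2^{1-r}$. For small $\eta$, a single copy of the rows (A.4) therefore has a Gram matrix of at least $2^{-r}I$. In particular, $\Lambda_\eta$ has full column rank. ∎

### A.3 The estimator

**Proof of Theorem 3.2.** Apply the construction of Section A.2 with $\bar r=r+r_g$ columns, the counts $(0,1,2,\dots,2)$, a large $n\ge3$ and a small $\eta$. Then $N=n\bar r2^{\bar r-1}+2\bar r-3$. Multiply the matrix by a constant that does not depend on $n$, so that all rows have Euclidean norm at most $1/2$, and call the result $\Lambda_0$.

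Let the first $r$ columns be the latent ones, and put $\Phi_0=I-\operatorname{diag}(\Lambda_0\Lambda_0')$. The bound on the Gram matrix at the end of Section A.2 gives $\pi_{\min}(\Lambda_0'\Lambda_0/N)\ge c$ with $c$ independent of $n$.

Fix $N$. It suffices to consider global minimizers $(\Lambda_\ell,\Phi_\ell)$ of (2.2) for data $S_\ell\to\Sigma_0$ and common penalty parameters $0<\mu^{(\ell)}\to0$, and to prove (i) and (ii) along a subsequence.

*Step 1: Convergence.* Put $\Sigma_\ell=\Lambda_\ell\Lambda_\ell'+\Phi_\ell$, and let $\nu_1,\dots,\nu_N$ be the eigenvalues of $S_\ell\Sigma_\ell^{-1}$. Comparing the objective with its value at $(\Lambda_0,\Phi_0)$ shows that $\sum_i(\nu_i-1-\log\nu_i)\to0$. Hence $\Sigma_\ell\to\Sigma_0$.

The parameters are therefore bounded. Along a subsequence they converge to some $(\Lambda_*,\Phi_*)$ with $\Lambda_*\Lambda_*'+\Phi_*=\Sigma_0$.

We now use the argument of Anderson and Rubin (1956). Since $n\ge3$, for each row $i$ there are disjoint sets $I_1,I_2$ of $\bar r$ other rows on each of which $\Lambda_0$ is nonsingular. Consider the minor with rows $I_1\cup\{i\}$ and columns $I_2\cup\{i\}$. It vanishes for both $\Lambda_0\Lambda_0'$ and $\Lambda_*\Lambda_*'$. The two submatrices can differ only in the entry $(i,i)$, whose cofactor is nonzero. So they agree, and $\Lambda_*=\Lambda_0Q$ for an orthogonal $Q$.

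Each $\Lambda_\ell$ minimizes the $L_1$ norm among its rotations, and so does the limit. Since $\Lambda_0$ is globally $L_1$-minimal, $Q$ is a signed permutation. After matching columns and signs, $\Lambda_\ell\to\Lambda_0$. For large $\ell$, all zeros of $\Lambda_\ell$ therefore lie in the zero set $Z$ of $\Lambda_0$.

*Step 2: The zeros persist.* On skew-symmetric matrices, the convex function $A\mapsto\|\Lambda_\ell(I+A)\|_1$ has the same directional derivatives at zero as $A\mapsto\|\Lambda_\ell\exp A\|_1$. It is thus minimized at zero. Hence there is a subgradient $\Xi_\ell$ of $\|\cdot\|_1$ at $\Lambda_\ell$ for which $\Lambda_\ell'\Xi_\ell$ is symmetric.

Along a further subsequence, $\Xi_\ell\to\operatorname{sgn}(\Lambda_0)+W$ with $W$ supported on $Z$. By (A.5), $\Lambda_0'\operatorname{sgn}(\Lambda_0)$ is symmetric, so $\Lambda_0'W$ is symmetric as well. This means that

$$\sum_{(i,k)\in Z}W_{ik}(\Lambda_0A)_{ik}=0\qquad\text{for all skew-symmetric }A.$$

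The independence in Lemma A.4 forces $W=0$. For large $\ell$ we thus have $|(\Xi_\ell)_{ik}|<1$ on $Z$, which requires $(\Lambda_\ell)_{ik}=0$. This proves (i).

*Step 3: The remaining rotations.* The rows of $\Lambda_0^f$ that contain a zero are, up to a common scale, the rows (A.2) formed from the first $r$ coordinates of $u$ and $v$. By Lemma A.4, the $2r-3$ equations that preserve these zeros have linearly independent derivatives at $Q=I$. The same holds for $\Lambda_\ell^f$ when $\ell$ is large. The implicit function theorem gives (ii). ∎

### A.4 Other penalties

**Proof of Theorem 3.3(a).** Let $\Lambda_0$ be a globally $L_1$-minimal matrix of full column rank with $2r-3$ zeros, and let $\kappa=\lim_{t\to0}\rho(t)/|t|$. As $\tau\downarrow0$, the function $\mathcal P_\rho(\tau\Lambda_0Q)/(\kappa\tau)$ converges to $\|\Lambda_0Q\|_1$ uniformly in $Q$. For small $\tau$, all its minimizers are therefore so close to signed permutations that the nonzero entries of $\Lambda_0$ remain nonzero. Take $\Lambda=\tau\Lambda_0$. ∎

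**Proof of Theorem 3.3(b).** Let $U$ be as in Section A.2, and let $\mathcal V$ be the space of skew-symmetric matrices that vanish on $U$. For $x\in\mathbb R^r$ without zero entries, define

$$\psi(x)=\big(\operatorname{sgn}(x_k)|x_k|^{p-1}\big)_k,\qquad G_x(Q)=\sum_k|(Q'x)_k|^p.$$

The first two derivatives of $t\mapsto G_x(\exp(tA))$ at zero are

$$-p\,\psi(x)'Ax\qquad\text{and}\qquad p(p-1)\sum_k|x_k|^{p-2}(Ax)_k^2-p\,(A\psi(x))'(Ax).\tag{A.6}$$

*Step 1: Positive curvature on $\mathcal V$.* Let $w\in U$ have no zero entries, and put $x=w-\varepsilon\psi(w)$. For $A\in\mathcal V$ we have $Ax=-\varepsilon A\psi(w)$. The second derivative in (A.6) is then

$$p\,\varepsilon\|A\psi(w)\|^2+O(\varepsilon^2\|A\|^2).$$

For each $k$, the plane $U$ contains a vector whose only zero is in position $k$. As $w$ approaches this vector, the direction of $\psi(w)$ approaches $\pm\epsilon_k$. So there is a finite set $\mathcal W\subset U$ of vectors without zeros whose images under $\psi$ span $\mathbb R^r$.

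Define $Pw=(-w_r,w_1,\dots,w_{r-1})'$ and $Rw=(w_r,\dots,w_1)'$. These signed permutations preserve $U$ and generate a finite group. Enlarge $\mathcal W$ so that it is invariant under this group. Put

$$G=\sum_{w\in\mathcal W}G_{x(w)},\qquad x(w)=w-\varepsilon\psi(w).$$

For small $\varepsilon>0$, the second derivative of $G$ at $I$ is positive definite on $\mathcal V$.

*Step 2: Vanishing gradient.* The map $\psi$ commutes with signed permutations. Hence the matrix $D=\sum_wx(w)\psi(x(w))'$ commutes with $P$ and $R$. Since $P$ has distinct eigenvalues, $D$ is a polynomial in $P$. From $RPR=P'$ we get $D=RDR=D'$. By (A.6), $I$ is a critical point of $G$ on the orthogonal group.

*Step 3: Adding the zeros.* Let $\Lambda$ consist of the rows $x(w)'$, together with $\tau$ times the rows (A.2) and $\tau$ times $r$ linearly independent rows without zeros. Near $I$,

$$\mathcal P_\rho(\Lambda Q)=G(Q)+\tau^pG_1(Q)+\tau^p\sum_{a=1}^{2r-3}|y_a(Q)|^p.$$

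Here $G_1$ is smooth, and the $y_a(Q)$ are the rotated entries of the rows (A.2) at the positions of their zeros.

By Lemma A.4, the $y_a$ can be taken as some of the local coordinates on the orthogonal group. The set $\mathcal M=\{y=0\}$ is then a manifold with tangent space $\mathcal V$ at $I$. By Steps 1 and 2, the restriction of $G$ to $\mathcal M$ has a nondegenerate local minimum at $I$. For small $\tau>0$, the restriction of $G+\tau^pG_1$ therefore has a nondegenerate local minimum at some $Q_\tau\in\mathcal M$ close to $I$.

Moving off $\mathcal M$ changes the smooth terms by $O(\|y\|)$. Since $p<1$, this change is outweighed by $\tau^p\sum_a|y_a|^p$ for small $y\ne0$. So $\Lambda Q_\tau$ is a strict local minimizer among its rotations. It has full column rank and exactly $2r-3$ zeros. ∎
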